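\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\IS}{IS}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\one}{\mathbf{1}}

\title{Maximizing utility against one-dimensional learners in general-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that knows its opponent's learning algorithm can choose its actions so as to steer what the opponent learns. Assos, Dagan and Daskalakis solved this planning problem for zero-sum games against the Replicator Dynamics. For general-sum games the problem is NP-hard, and efficient solutions are known only in special settings, such as certain auctions and contracts. We solve it for all games in which the learner is \emph{one-dimensional}: it has no weakly dominated action, and no fully mixed strategy of the optimizer has three best responses. This covers learners whose utility is concave or single-peaked in a quantity, price, effort level or forecast, and games in which either player has two actions. The optimizer's utility is arbitrary. We show that the optimal average reward against Multiplicative Weights Update (MWU), the Replicator Dynamics or Follow-the-Regularized-Leader tends to a value that linear programming computes in polynomial time. The optimizer secures this value against every mean-based learner by a single \emph{sweep}, which never brings the learner back to an action that it has left. The proof replaces the path-independent reward of zero-sum games by one conservation law for each pair of adjacent learner actions. The condition on ties is sharp: if three best responses are allowed, it is NP-hard to approximate the optimal reward within a factor $m^{1-\epsilon}$, where $m$ is the number of learner actions.
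\end{abstract}

\section{Introduction}

Many of the decisions that are delegated to learning algorithms consist of a single number: how much to produce, what to charge, how much stock to order. The algorithm favors the numbers that would have done well in the past, and that past is written in part by a competitor, a customer or an employer. Such an opponent may accept a loss now in order to move the learner to a position that can be exploited later. Against \emph{mean-based} learners, a family that includes MWU, this can earn a constant amount per round more than any fixed strategy \cite{BMSW,DSS}.

Finding the best such plan has proved difficult. Deng, Schneider and Sivan \cite{DSS} expressed it as a control problem and left its solution open. Assos, Dagan and Daskalakis \cite{ADD} solved the zero-sum case in continuous time, by observing that the optimizer's reward does not depend on the order of its actions. For general-sum games they proved the first hardness result, and they asked what the optimal reward and strategy look like, suggesting games with $\mathrm{rank}(A+B)=1$ as a first case. That case turned out to be NP-hard too \cite{Overman}, and in unrestricted games even an error linear in the horizon is NP-hard to achieve \cite{ADR,SV}. This leaves the following question, a version of which is asked in \cite{ADR}.

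\begin{question}\label{q:main}
Is there a broad class of general-sum games in which near-optimal play against a mean-based learner can be computed in polynomial time? What does that play look like, and where does tractability end?
\end{question}

Our answer is a condition on the learner's utility alone. It says nothing about how the interests of the two players are related.

\paragraph{Setting.} The optimizer has actions $\mathcal A=[n]$ and the learner has actions $\mathcal B=[m]$, with $m\ge2$. Their utility matrices are $A,B\in[-1,1]^{n\times m}$, with columns $A_j,B_j$. Inputs to algorithms are rational. At time $t$ the players use $x(t)\in\Delta(\mathcal A)$ and $y(t)\in\Delta(\mathcal B)$, and the optimizer receives $x(t)^\top Ay(t)$. Time is either discrete, $t=0,\dots,T-1$, or continuous, $t\in[0,T]$. The optimizer's \emph{cumulative play} is $X(t)=\sum_{s<t}x(s)$ or $X(t)=\int_0^tx(s)\,ds$, respectively, so the historical reward of action $j$ is $B_j\cdot X(t)$.

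\subsection{Preliminaries}

We write $|X|=\sum_iX_i$ for the \emph{mass} of $X\in\R^n_{\ge0}$, and $u_+=\max(u,0)$.

\begin{definition}[Best responses, gap and lead]
For $X\in\R^n_{\ge0}$, let
\[
\BR(X)=\arg\max_j B_j\cdot X,\qquad
\gap_j(X)=\max_l\,(B_l-B_j)\cdot X,\qquad
\lead_j(X)=\min_{l\ne j}\,(B_j-B_l)\cdot X .
\]
\end{definition}
Both functions are positively homogeneous and $2$-Lipschitz in $\ell_1$. The gap is convex, the lead is superadditive, and $\gap_j=(-\lead_j)_+$. As in \cite{DSS}, we assume throughout that the learner has no weakly dominated action, in the following form.

\begin{assumption}\label{a:margin}
The \emph{margin} $\sigma=\min_j\max_{x\in\Delta(\mathcal A)}\lead_j(x)$ is positive.
\end{assumption}
We fix $\xi_j\in\Delta(\mathcal A)$ with $\lead_j(\xi_j)\ge\sigma$, and put $L=2/\sigma\ge1$.

\begin{definition}[One-dimensional game]
A game is \emph{one-dimensional} if $|\BR(x)|\le2$ for every fully mixed $x$. Its \emph{best-response graph} $G$ has vertex set $[m]$, and joins $j$ and $k$ if both are best responses to the same fully mixed $x$.
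\end{definition}
One linear program for each pair and each triple of actions finds $G$ and tests the definition.

\begin{definition}[Trajectories and sweeps]
Consider a sequence of \emph{phases} $(j_1,w_1),\dots,(j_q,w_q)$ with $j_s\in[m]$ and $w_s\in\R^n_{\ge0}$, and let $W_s=w_1+\dots+w_s$, $W_0=0$. Its \emph{total} is $W_q$, its \emph{mass} is $|W_q|$, and its \emph{reward} is $\sum_sA_{j_s}\cdot w_s$. It is an \emph{$\alpha$-trajectory} if $\gap_{j_s}(W_{s-1})\le\alpha$ and $\gap_{j_s}(W_s)\le\alpha$ for all $s$. It is an \emph{$\alpha$-sweep} if, in addition, the $j_s$ are distinct. We omit $\alpha$ when it is $0$. The largest reward of a sweep of mass one is denoted by $V=V(A,B)$.
\end{definition}
The control problem of \cite{DSS} is to maximize the reward over all trajectories of mass one.

\subsection{Algorithms for the learner}

\begin{definition}[MWU and Replicator Dynamics]
With step size $\eta>0$, the learner plays
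\begin{equation}\label{eq:mwu}
y_j(t)=\frac{\exp(\eta B_j\cdot X(t))}{\sum_l\exp(\eta B_l\cdot X(t))} .
\end{equation}
This is MWU in discrete time and the Replicator Dynamics in continuous time. The optimizer's optimal total rewards against them are $R^*_{disc}$ and $R^*_{cont}$.
\end{definition}

\begin{definition}[Mean-based learner \cite{BMSW}]
A learner is \emph{$\gamma$-mean-based} if $y_j(t)\le\gamma$ whenever $\gap_j(X(t))>\gamma T$.
\end{definition}
For $\eta T\ge e$, the learner \eqref{eq:mwu} is $\gamma$-mean-based with $\gamma=\ln(\eta T)/(\eta T)$.

We describe strategies by \emph{plans}. A plan is a list of vectors in $\R^n_{\ge0}$. To execute it, scale the vectors to total mass $T$ and traverse them in order, which gives a piecewise linear path with $|X(t)|=t$. In discrete time, play $x(t)=X(t+1)-X(t)$. A lead changes by at most $2$ within a round. Hence, in both time models,
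\begin{equation}\label{eq:follow}
\text{wherever $\lead_j(X(t))>\gamma T+2$, a $\gamma$-mean-based learner plays $j$ with probability at least $1-m\gamma$.}
\end{equation}

\subsection{Our results}

\subsubsection{One-dimensional games}

\begin{theorem}[informal]\label{thm:informal}
In a one-dimensional game, $V$ and an optimal sweep can be computed in polynomial time. The optimizer can earn $VT-o(T)$ against every $o(1)$-mean-based learner. No strategy earns more than $VT+O(1/\eta)$ against the Replicator Dynamics, or more than $VT+O(1/\eta+\eta T)$ against MWU.
\end{theorem}
The formal statement is Theorem~\ref{thm:main}. At $\eta=T^{-1/2}$ our strategy is optimal against MWU up to $O(\sqrt T\log T)$. The same value is optimal against Follow-the-Regularized-Leader (Proposition~\ref{prop:ftrl}). The hidden constants depend on the game and may be exponential in $m$, whereas the lower bounds of \cite{ADR,SV} concern polynomial horizons. We therefore also show that error $\epsilon T$ is reached at horizon $(m/\sigma\epsilon)^{O(1/\epsilon)}$ (Theorem~\ref{thm:poly}).

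\paragraph{Which games are covered.} Under Assumption~\ref{a:margin}, a game is one-dimensional whenever the learner chooses from a finite set of real numbers and its utility is concave in its own choice (Proposition~\ref{prop:examples}). Examples are quantity or price competition with linear demand and convex costs, inventory choice, contributions to a public good with concave benefit, and forecasting a number under a convex loss. In these games the optimal sweep moves the learner's choice \emph{monotonically}. Linear contracts, and games where either player has two actions, are one-dimensional as well. There is no bound on the rank of $A$, $B$ or $A+B$. Planning can matter a great deal in this class: with $A$ taking values in $\{0,1\}$, the Stackelberg value can be near $0$ while $V$ is near $1$ (Example~\ref{ex:news}).

\paragraph{Idea of the proof.} The zero-sum solution of \cite{ADD} rests on one conservation law: the learner's total utility is determined by $X(T)$. In a one-dimensional game $G$ is a tree, and we find a separate conservation law for each of its $m-1$ edges. The optimizer's reward still depends on the order of play. However, once the learner's final action is fixed, these laws are linear constraints on the empirical distribution of play. We then prove that every distribution that satisfies them is a mixture of sweeps. The best sweep in the mixture is at least as good as the original strategy.

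\subsubsection{A lower bound for three best responses}

\begin{theorem}[informal]
For every $\epsilon>0$, in games where no mixed strategy has more than three best responses, it is NP-hard to distinguish an optimal reward of at least $(1-\epsilon)T$ from an optimal reward of at most $T/m^{1-\epsilon}$.
\end{theorem}
This is Theorem~\ref{thm:hard}. It applies to mean-based learners, with inverse-polynomial margin, at all horizons from a polynomial one onward. The learner in these games chooses a number and one more bit, and its utility is concave in this pair. Thus Theorem~\ref{thm:informal} does not extend to concave decisions in the plane, unless $\mathrm P=\mathrm{NP}$.

\subsection{Related Work}

\paragraph{Optimizing against mean-based learners.} The subject begins with the auctions of Braverman et al.~\cite{BMSW}. The closest result to ours is by Guruganesh et al.~\cite{GKS}. They proved that optimal dynamic linear contracts, and rescalings of a single contract, are ``free-fall'' contracts, which can be computed efficiently. A free fall is a sweep. In their setting the learner's best response depends on a single running average, and the optimizer's utility has a specific form. Here the history can have $m-1$ relevant coordinates and the optimizer's utility is arbitrary. Also, our upper bound holds for MWU itself, while theirs is for a worst-case mean-based learner. Deng et al.~\cite[Conjecture 10]{DSS} conjectured that their control problem is always solved by a path from the origin through distinct regions or by a short cycle up to scaling. Proposition~\ref{prop:lp} proves the first alternative for one-dimensional games.

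\paragraph{Zero-sum and rank-one games.} The path-independence argument of \cite{ADD} was extended to other regularizers by Su and Vlatakis-Gkaragkounis \cite{SVzero}. Overman \cite{Overman} characterized the rank-one games in which it survives and proved ordering results for two-action learners. He also suggested that the geometry of the learner's state governs tractability. Our class neither contains the zero-sum games nor is contained in the rank-one games.

\paragraph{Computational lower bounds.} Hardness was shown against fictitious play in \cite{ADD}, with a linear gap against MWU in \cite{ADR}, and for mixed strategies and general mean-based learners in \cite{SV}. Like \cite{SV}, we reduce from independent set and use the fact that action counts never decrease. Our construction differs in allowing only three-way ties, and it gives the factor $m^{1-\epsilon}$.

\paragraph{Threshold decompositions.} Treating an ordered decision as a family of two-action decisions is familiar from scoring rules. Kleinberg et al.~\cite{KLST} use it to bound a forecaster's regret for all proper losses at once. Lemma~\ref{lem:conserve} is in the same spirit.

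\section{Optimizing utility in one-dimensional games}

\subsection{The best-response tree}

We first check that the definition covers the games listed above.

\begin{proposition}\label{prop:examples}
Under Assumption~\ref{a:margin}, each of the following conditions implies that the game is one-dimensional.
\begin{enumerate}
\item The learner is single-peaked: $B_k\cdot x\ge\min(B_j\cdot x,B_l\cdot x)$ for all $x\in\Delta(\mathcal A)$ and $j<k<l$. This holds if every row of $B$ is a concave function evaluated at points $b_1<\dots<b_m$, and it holds if $m=2$.
\item $B_{ij}=\phi_i\psi_j+\chi_j+\omega_i$ for some vectors $\phi,\psi,\chi,\omega$. This holds if $n=2$.
\end{enumerate}
In the first case $G$ is the path $1,2,\dots,m$.
\end{proposition}
\begin{proof}
Suppose that $j<k<l$ are best responses to a fully mixed $x$. By Assumption~\ref{a:margin}, none of $B_j,B_k,B_l$ is a convex combination of the other two, so they are affinely independent. Choose $v$ with $(B_j-B_k)\cdot v=(B_l-B_k)\cdot v=1$. For small $\epsilon>0$ the vector $x+\epsilon v$ is positive, and after normalization it violates the first condition. Under the second condition, the three lines $\tau\mapsto\tau\psi_i+\chi_i$, $i\in\{j,k,l\}$, meet at $\tau=\phi\cdot x$. The one with the middle slope is then never the unique maximum, contrary to Assumption~\ref{a:margin}. In the first case best-response sets are intervals, so edges join consecutive actions, and $G$ is connected by the next lemma.
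\end{proof}

For the rest of this section the game is one-dimensional. For an edge $jk$ of $G$, we call $\{X\ge0:B_j\cdot X=B_k\cdot X\}$ its \emph{wall}.

\begin{lemma}\label{lem:tree}
The graph $G$ is a tree. Let $jk$ be an edge, let $g=B_j-B_k$, and let $S$ be the component of $j$ after deleting this edge. There are $a_l\in[1-L,L]$ and $d_l\in\R^n_{\ge0}$ such that
\begin{equation}\label{eq:rep}
B_l-B_k=a_lg-d_l,\qquad\text{equivalently}\qquad B_l-B_j=(a_l-1)g-d_l,\qquad l\in[m].
\end{equation}
Here $(a_j,d_j)=(1,0)$ and $(a_k,d_k)=(0,0)$. Further, $a_l\ge1+1/L$ for $l\in S\setminus\{j\}$, and $a_l\le0$ for $l\notin S$.
\end{lemma}
\begin{proof}
The regions $R_l=\{X\in\R^n_{>0}:l\in\BR(X)\}$ are convex, nonempty and relatively closed. They cover the connected set $\R^n_{>0}$, so $G$ is connected.

Let $F=\{X\in\R^n_{>0}:g\cdot X=0\}$. The points of $F$ at which $j,k\in\BR(X)$ form a nonempty closed subset of $F$. This subset is also open in $F$, because at such a point all other actions are strictly worse. As $F$ is convex, $\BR(X)=\{j,k\}$ on all of $F$. So for $l\ne j,k$ the region $R_l$ misses $F$, and $g\cdot X$ has a constant sign on it. Let $S'$ consist of $j$ and the actions for which this sign is positive. We have $g\cdot X\ge0$ on the regions of $S'$ and $g\cdot X\le0$ on all the others. Two such regions can meet only in $F$, so $jk$ is the only edge leaving $S'$. Thus every edge is a bridge, $G$ is a tree, and $S'=S$.

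Every point $X$ of the wall is a limit of points of $F$, so it satisfies $(B_l-B_k)\cdot X\le0$. Farkas' lemma now gives \eqref{eq:rep} with $a_l\in\R$ and $d_l\ge0$. For $l=j,k$ we take the stated values. Note that $\xi_l$ lies in the closure of $R_l$. For $l\in S\setminus\{j\}$ this gives $0\le g\cdot\xi_l\le2$, while \eqref{eq:rep} gives $\sigma\le(a_l-1)\,g\cdot\xi_l$. Hence $a_l\ge1+1/L$. For $l\notin S\cup\{k\}$ we have $g\cdot\xi_l\le0$ and $\sigma\le a_l\,g\cdot\xi_l$, so $a_l<0$. Finally, $-2\le a_l\,g\cdot\xi_k$ and $g\cdot\xi_k\le-\sigma$ give $a_l\le L$. Likewise $-2\le(a_l-1)\,g\cdot\xi_j$ and $g\cdot\xi_j\ge\sigma$ give $a_l\ge1-L$.
\end{proof}

We will use three consequences of \eqref{eq:rep}, valid for all $X\ge0$.
\begin{itemize}
\item[(T1)] If $g\cdot X>0$ then $\BR(X)\subseteq S$. If $g\cdot X<0$ then $\BR(X)\cap S=\emptyset$.
\item[(T2)] $\gap_j(X)\le L\,|g\cdot X|$.
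\item[(T3)] Any action $j$ with $\gap_j(X)>0$ has a neighbor $k$ with $(B_k-B_j)\cdot X\ge\gap_j(X)/L$.
\end{itemize}
For (T3), take $l\in\BR(X)$ and let $k$ be the neighbor of $j$ in the direction of $l$. Then $l\notin S$, so $\gap_j(X)\le(1-a_l)(-g\cdot X)$ with $1\le1-a_l\le L$.

\subsection{A conservation law for each wall}

The probability that the learner is on one side of a wall depends on all the historical rewards. By \eqref{eq:rep}, these consist of the coordinate $g\cdot X$, which can oscillate, and the coordinates $d_l\cdot X$, which can only increase. We show that the increasing coordinates have a bounded total effect.

\begin{lemma}\label{lem:conserve}
Let $g$ and $S$ be as in Lemma~\ref{lem:tree}, and let $y_S=\sum_{l\in S}y_l$. Every strategy of the optimizer satisfies, against MWU,
\[
\Big|\sum_{t<T}y_S(t)\;g\cdot x(t)-\big(g\cdot X(T)\big)_+\Big|\le\frac{20m^2L}{\eta}+L\eta T .
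\]
Against the Replicator Dynamics the same holds with an integral and without the term $L\eta T$.
\end{lemma}
\begin{proof}
Put $u(t)=\eta\,g\cdot X(t)$ and $v_l(t)=\eta\,d_l\cdot X(t)$. Each $v_l$ starts at $0$ and is nondecreasing, and $v_j=v_k=0$. By \eqref{eq:rep},
\[
y_l=\frac{e^{a_lu-v_l}}{\sum_ie^{a_iu-v_i}},
\]
where the denominator is at least $1+e^u$. Write $y_S=P(u,v)$. Since $a_l\ge1$ on $S$ and $a_l\le0$ elsewhere,
\begin{equation}\label{eq:tail}
|P(u,v)-\one_{u>0}|\le me^{-|u|}.
\end{equation}
So the potential $\Psi(u,v)=\int_{-\infty}^uP(s,v)\,ds$ satisfies $|\Psi(u,v)-u_+|\le2m$.

We have $|\partial P/\partial v_l|=y_l\,|\one_{l\in S}-P|$. This is at most $y_l\le e^{L|u|-v_l}$, and also at most $P(1-P)\le me^{-|u|}$. The geometric mean of the two bounds, with weight $1/(4L)$ on the first, gives $|\partial P/\partial v_l|\le me^{-|u|/2-v_l/(4L)}$. Hence
\[
|\partial\Psi/\partial v_l|\le4m\,e^{-v_l/(4L)} .
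\]
Since $v_l$ is nondecreasing, its changes over the whole game move $\Psi$ by at most $\int_0^\infty4me^{-v/(4L)}dv=16mL$ in total.

In continuous time, $d\Psi=P\,du+\sum_l(\partial\Psi/\partial v_l)\,dv_l$. Therefore $|\int P\,du-u(T)_+|\le4m+16m^2L\le20m^2L$, and we divide by $\eta$.

In discrete time, update $u$ first and $v$ second in each round. The updates of $v$ are bounded as before. The derivative $\partial P/\partial u$ is the covariance of $a_l$ and $\one_{l\in S}$ for $l\sim y$, so its absolute value is at most $L/2$. As $|u(t+1)-u(t)|\le2\eta$, the update of $u$ changes $\Psi$ by $y_S(t)(u(t+1)-u(t))$ up to an error of $L\eta^2$. Summing over the rounds and dividing by $\eta$ completes the proof.
\end{proof}

\subsection{From conservation laws to sweeps}

Fix an action $r$, to be thought of as the learner's final action, and root $G$ at $r$. Let $S_j$ be the subtree rooted at $j$. For $j\ne r$, let $\pi(j)$ be the parent of $j$ and let $g_j=B_j-B_{\pi(j)}$. The variable $z_j\in\R^n_{\ge0}$ stands for what the optimizer plays while the learner plays $j$. Writing $Z_j=\sum_{l\in S_j}z_l$, consider the linear program
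\begin{equation}\tag{$\LP_r$}
\text{maximize }\sum_jA_j\cdot z_j\quad\text{subject to}\quad z\ge0,\quad|Z_r|=1,\quad r\in\BR(Z_r),\quad g_j\cdot Z_j=0\ \ (j\ne r).
\end{equation}
It is bounded, and it is feasible since we may take $z_r=\xi_r$. Call its value $V_r$. Forcing $z_j=0$ for $j\ne r$ would give the program of Conitzer and Sandholm \cite{CS} for the Stackelberg value. We say that $z$ is \emph{$\delta$-feasible} if it satisfies the constraints with the last ones relaxed to $|g_j\cdot Z_j|\le\delta$.

\begin{lemma}\label{lem:feasible}
If a strategy earns $UT$ against MWU, then some $\LP_r$ has a $\delta$-feasible point of objective value $U$, where $\delta=20m^2L/(\eta T)+L\eta$. For the Replicator Dynamics the term $L\eta$ can be dropped.
\end{lemma}
\begin{proof}
Let $z_j=\frac1T\sum_ty_j(t)x(t)$, or the corresponding integral, and take $r\in\BR(X(T))$. The objective is $U$, and $Z_r=X(T)/T$. For $j\ne r$ we have $r\notin S_j$, so $g_j\cdot X(T)\le0$ by (T1). Now Lemma~\ref{lem:conserve} gives $|g_j\cdot Z_j|\le\delta$.
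\end{proof}

A feasible point can put mass on several branches of the tree, and then it does not describe an order of play. The next lemma splits it into pieces that do. The case $\delta=D=0$ is enough for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:split}
Let $z$ be $\delta$-feasible for $\LP_r$, and let $D\ge L\delta$. In polynomial time one can find at most $m$ $(2mD)$-sweeps, each following a path of $G$ toward $r$, with these properties. For every $j$, their phases at $j$ are nonnegative multiples of $z_j$ that add up to $z_j$. If $\gap_j(z_j)\le D$, then all of $z_j$ is used as the first phase of one sweep.
\end{lemma}
\begin{proof}
We process the vertices from the leaves to the root. When we reach $j$, the sweeps built in $S_j$ end at children of $j$. Let $W^1,W^2,\dots$ be their totals, so that $\sum_iW^i+z_j=Z_j$. We append the phase $(j,\theta_iz_j)$ to the $i$-th sweep and open a new sweep with the phase $(j,\theta_0z_j)$. The coefficients will be nonnegative, sum to one, and satisfy
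\begin{equation}\label{eq:step}
\gap_j(W^i+\theta_iz_j)\le\gap_j(W^i)\quad(i\ge1),\qquad\gap_j(\theta_0z_j)\le D .
\end{equation}

If $\gap_j(z_j)\le D$, take $\theta_0=1$. Otherwise we select a wall of $j$. If $j\ne r$, let $g=g_j$; then $g\cdot z_j\ne0$ by (T2). If $j=r$, use (T3) to find a neighbor $k$ such that $g=B_r-B_k$ has $g\cdot z_r<0$. For $i=1,2,\dots$ set
\[
\tau_i=\Big(-\frac{g\cdot W^i}{g\cdot z_j}\Big)_+,\qquad\theta_i=\min\Big(\tau_i,\;1-\sum_{1\le i'<i}\theta_{i'}\Big),
\]
and let $\theta_0$ be the remainder. If $\tau_i>0$, then $W^i+\tau_iz_j$ lies on the wall, where $\gap_j$ vanishes. Since $0\le\theta_i\le\tau_i$, convexity gives the first part of \eqref{eq:step}.

For the second part, suppose $\theta_0>0$. Then $\theta_i=\tau_i$ for all $i\ge1$, so each number $g\cdot(W^i+\theta_iz_j)$ is zero or has the sign of $g\cdot z_j$. Together with $\theta_0\,g\cdot z_j$, these numbers add up to $g\cdot Z_j$. For $j=r$ this gives $g\cdot Z_r<0$, which contradicts $r\in\BR(Z_r)$. For $j\ne r$ it gives $|\theta_0\,g\cdot z_j|\le\delta$, and then $\gap_j(\theta_0z_j)\le L\delta\le D$ by (T2).

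It remains to bound the gaps. At each stage, charge every sweep the gap of its current action at its current total. By \eqref{eq:step}, processing a vertex raises the sum of the charges by at most $D$. Since $\gap_{\pi(j)}(W)-\gap_j(W)=g_j\cdot W$, handing all the sweeps at $j$ to $\pi(j)$ changes the sum by $g_j\cdot Z_j\le\delta\le D$. Charges are nonnegative, so none of them ever exceeds $2mD$.

After the denominators of the input are cleared, all coefficients have the product of the selected numbers $|g\cdot z_j|$ as a common denominator. So their bit length is polynomial.
\end{proof}

\begin{proposition}\label{prop:lp}
We have $V=\max_rV_r$, and no trajectory of mass one has reward above $V$. An optimal sweep that follows a path of $G$ can be found in polynomial time.
\end{proposition}
\begin{proof}
Take a trajectory of mass one, and let $g,S$ belong to an edge. By (T1), the numbers $g\cdot W_{s-1}$ and $g\cdot W_s$ are both nonnegative if $j_s\in S$, and both nonpositive otherwise. Therefore
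\[
\sum_{s:\,j_s\in S}g\cdot w_s=\sum_s\big[(g\cdot W_s)_+-(g\cdot W_{s-1})_+\big]=(g\cdot W_q)_+ ,
\]
which vanishes if $j_q\notin S$. So $z_j=\sum_{s:j_s=j}w_s$ is feasible for $\LP_{j_q}$, and the reward is at most $\max_rV_r$.

Conversely, apply Lemma~\ref{lem:split} with $\delta=D=0$ to an optimal solution of the best program. The resulting sweeps have total mass $1$ and total reward $\max_rV_r$. One of them has at least this reward per unit of mass, and we scale it to mass one.
\end{proof}

We can now prove the full version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
For every one-dimensional game, $V$ is computable in polynomial time, and there is a constant $C=C(A,B)$ such that:
\begin{enumerate}
\item[(a)] For all $\eta$ and $T$, $\;R^*_{cont}\le VT+C/\eta$ and $R^*_{disc}\le VT+C(1/\eta+\eta T)$.
\item[(b)] Given $A,B,T,\gamma$, one can compute in polynomial time a plan of at most $2m$ vectors that earns at least $VT-C(\gamma T+1)$ against every $\gamma$-mean-based learner.
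\end{enumerate}
In particular, for $\eta T\ge e$ the plan earns at least $VT-C(\ln(\eta T)/\eta+1)$ against MWU and the Replicator Dynamics.
\end{theorem}
\begin{proof}
(a) By linear programming duality, for each $r$ there are multipliers $\lambda_j$ such that $\sum_jA_j\cdot z_j+\sum_{j\ne r}\lambda_j\,g_j\cdot Z_j\le V_r$ whenever $z\ge0$, $|Z_r|=1$ and $r\in\BR(Z_r)$. So a $\delta$-feasible point has objective at most $V+\delta\sum_j|\lambda_j|$. Now apply Lemma~\ref{lem:feasible}.

(b) Let $(j_s,w_s)_{s\le q}$ be an optimal sweep of mass one. It may run along walls, so we insert short moves that break the ties. Let $\zeta_j$ be the mixture of $\xi_j$ and the uniform strategy that puts weight $\sigma/8$ on the latter. Then $\lead_j(\zeta_j)\ge\sigma/2$, and all entries of $\zeta_j$ lie in $[1/K,1]$, where $K=8n/\sigma$. Put $\lambda=\gamma+2/T$. If $\lambda K^m>1$, every plan satisfies the claim with $C=4K^m$, so assume $\lambda K^m\le1$.

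The vectors $M_0=0$ and $M_s=\lambda K^s\zeta_{j_s}$ are coordinatewise nondecreasing in $s$. Use the plan
\[
M_1-M_0,\ w_1,\ M_2-M_1,\ w_2,\ \dots,\ M_q-M_{q-1},\ w_q .
\]
Its mass is $1+\lambda K^q\le2$. While $w_s$ is played, the unscaled cumulative play is $M_s+W$, with $W$ on the segment $[W_{s-1},W_s]$. There $\lead_{j_s}(M_s+W)\ge\lead_{j_s}(M_s)\ge4\lambda$. After scaling, this lead is at least $2\lambda T>\gamma T+2$. By \eqref{eq:follow}, the average reward is at least
\[
\frac{V-\lambda K^q}{1+\lambda K^q}-2m\gamma\ \ge\ V-2\lambda K^m-2m\gamma.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} remains true if we add strictly dominated actions for the learner. Such an action has gap $\Omega(t)$ at time $t$. A mean-based learner therefore gives it probability at most $\gamma$ after time $O(\gamma T+1)$. Under \eqref{eq:mwu} its total weight is $O(1/\eta)$, plus $1$ in discrete time, and the relative weights of the other actions are unchanged.

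\begin{example}\label{ex:news}
A learner stocks $j\in[m]$ units at unit cost $c\in(0,1)$. The optimizer sets the demand $i\in[m]$ and gains whenever the stock runs short:
\[
B_{ij}=(\min(i,j)-cj)/m,\qquad A_{ij}=\one_{i>j}.
\]
If $j\in\BR(X)$ then $\sum_{i>j}X_i\le c|X|$, and the Stackelberg value is $c$. In contrast, $V=1-(1-c)^{m-1}$. Indeed, phase $s$ of a sweep earns at most $\min(|w_s|,c|W_s|)$, so it multiplies the unrewarded fraction of the mass by at least $1-c$. A phase at $j=m$ earns nothing and cannot lower this fraction. Equality is attained by $j_s=s$ for $s<m$, with $w_1=(1-c)e_1+ce_2$ and $w_s=c(1-c)^{1-s}e_{s+1}$ for $s\ge2$.
\end{example}

\subsection{Polynomial horizons}

The tie-breaking moves above grow geometrically along the sweep. To avoid this, we show that a phase which pushes the learner away from its current action breaks ties by itself.

\begin{lemma}\label{lem:cross}
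Let $W,w\ge0$ satisfy $\gap_j(W)\le\alpha$ and $\gap_j(W+w)\le\alpha$. Suppose that $\beta:=\epsilon\gap_j(w)/L^2>\alpha$. Then $\lead_j(W+\tau w)\ge\beta-\alpha$ for all $\tau\in[\epsilon,1-\epsilon]$.
\end{lemma}
\begin{proof}
By (T3), $j$ has a neighbor $k$ such that $g=B_j-B_k$ satisfies $-g\cdot w\ge\gap_j(w)/L$. Apply \eqref{eq:rep} to this edge, and let $X=W+\tau w$. For $l\in S\setminus\{j\}$,
\[
(B_j-B_l)\cdot X\ge-\alpha+\tau(a_l-1)(-g\cdot w)\ge\beta-\alpha .
\]
Next, $g\cdot X=g\cdot(W+w)+(1-\tau)(-g\cdot w)\ge\beta-\alpha>0$. So for $l\notin S$ we get $(B_j-B_l)\cdot X\ge(1-a_l)\,g\cdot X\ge\beta-\alpha$.
\end{proof}

\begin{theorem}\label{thm:poly}
Consider a one-dimensional game. Let $1/\epsilon\ge2$ be an integer, and let $\Lambda=(8m^2L^3/\epsilon^2)^{1/\epsilon}$.
\begin{enumerate}
\item[(a)] If $20m^2L/(\eta T)+L\eta\le1/(L\Lambda)$, then $R^*_{cont}$ and $R^*_{disc}$ are at most $(V+11\epsilon)T$.
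\item[(b)] In time polynomial in the size of the game and in $1/\epsilon$, one can compute a plan that earns at least $(V-11\epsilon)T$ against every $\gamma$-mean-based learner whenever $\gamma+2/T\le1/\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
We claim that any $\frac1{L\Lambda}$-feasible point $z$ with objective $U$ can be turned, in polynomial time, into a plan that earns at least $(U-11\epsilon)T$ whenever $\gamma+2/T\le1/\Lambda$. Part (b) follows by taking $z$ optimal. For (a), take $z$ from Lemma~\ref{lem:feasible}, and execute the resulting plan against MWU with a new horizon $T'\to\infty$ and step size $1/\sqrt{T'}$. Theorem~\ref{thm:main}(a) then gives $U-11\epsilon\le V$.

To prove the claim, let $K=8m^2L^3/\epsilon^2$. The intervals $(K^i/\Lambda,K^{i+1}/\Lambda]$ for $0\le i<1/\epsilon$ are disjoint. So one of them, say $(D,KD]$, satisfies
\[
\sum_{j:\ D<\gap_j(z_j)\le KD}|z_j|\le\epsilon,\qquad\text{with }1/\Lambda\le D\le1/K .
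\]
Apply Lemma~\ref{lem:split} with this $D$, and put $\alpha=2mD$. Make each sweep into a plan by placing the vector $L\alpha\,\xi_{j_1}$ in front of it, where $j_1$ is its first action. These prefixes have total mass at most $mL\alpha\le\epsilon$. During the first phase of a sweep, the lead of $j_1$ is now at least $L\alpha\sigma-\alpha=\alpha$.

Call a later phase $(j,\theta z_j)$ \emph{good} if $\gap_j(z_j)>KD$ and $\theta\ge\epsilon/m$. Later phases with $\gap_j(z_j)\le D$ are empty, so the later phases that are not good have total mass at most $2\epsilon$. In a good phase, Lemma~\ref{lem:cross} applies with $\beta\ge\epsilon^2KD/(mL^2)=4L\alpha$. The prefix changes a lead by at most $2L\alpha$. So the lead of $j$ is at least $\alpha$, except in the first and last $\epsilon$ fractions of the phase.

Altogether, the intended action has lead at least $\alpha$ everywhere except on the prefixes and on a further mass of at most $4\epsilon$. Credit these exceptional parts with $-1$ per unit of mass, and credit the rest with its intended reward. The plans have total credit at least $U-9\epsilon$ and total mass in $[1,1+\epsilon]$. One of them therefore has credit at least $U-10\epsilon$ per unit of mass. Its mass is at most $2$, so scaling turns a lead of $\alpha$ into a lead of at least $mDT>\gamma T+2$. By \eqref{eq:follow}, its average reward is at least $U-10\epsilon-2m\gamma\ge U-11\epsilon$.
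\end{proof}

\subsection{Other learning algorithms}

The upper bound cannot hold for every mean-based learner. In matching pennies $V=0$, but a deterministic best-responding learner can be beaten in every round. The bound does extend to learners that respond continuously to their historical rewards.

\begin{proposition}\label{prop:ftrl}
Fix a one-dimensional game and a continuous map $Q:\Delta(\mathcal B)\to\Delta(\mathcal B)$ with $Q_l(y)=0$ whenever $y_l=0$. Suppose that the learner plays $Q(y(t))$, with $y(t)$ as in \eqref{eq:mwu}. If $\eta\to0$ and $\eta T\to\infty$, the optimal reward is $VT+o(T)$. This includes Follow-the-Regularized-Leader with any continuous, strictly convex regularizer on $\Delta(\mathcal B)$.
\end{proposition}
\begin{proof}
By compactness, $Q_l(y)\to0$ uniformly as $y_l\to0$. So the learner is $o(1)$-mean-based and Theorem~\ref{thm:main}(b) applies. For the upper bound it suffices to prove Lemma~\ref{lem:conserve} with error $o(T)$, uniformly over strategies.

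In the notation of that proof, let $\tilde P(u,v)=\sum_{l\in S}Q_l(y)$, and fix $\epsilon>0$. By \eqref{eq:tail}, there is $M$ such that $|\tilde P-\one_{u>0}|\le\epsilon$ for all $|u|\ge M$ and all $v$. For $|u|\le M$, $\tilde P$ is a continuous function of $u$ and of $(e^{-v_l})_{l\ne j,k}\in[0,1]^{m-2}$, hence uniformly continuous. Each $e^{-v_l(t)}$ is monotone in $t$. So time splits into $O_\epsilon(1)$ intervals, on each of which $\tilde P(u(t),v(t))$ is within $2\epsilon$ of $f(u(t))$ for a single function $f$. To obtain $f$, freeze $v$ at the start of the interval, interpolate linearly on a fine grid, and set $f(u)=\one_{u>0}$ for $|u|\ge M+1$. This function is $O_\epsilon(1)$-Lipschitz, and it has a primitive within $O_\epsilon(1)$ of $u_+$. Telescoping on each interval gives
\[
\Big|\sum_t\tilde P(u(t),v(t))\,\big(u(t+1)-u(t)\big)-u(T)_+\Big|\le4\epsilon\eta T+O_\epsilon(1+\eta^2T),
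\]
and likewise in continuous time. Divide by $\eta$, and recall that $\epsilon$ was arbitrary.

For a regularizer $R$, let $Q(y)$ be the maximizer of $\sum_lp_l\ln y_l-R(p)$ over $p\in\Delta(\mathcal B)$, with $0\ln0=0$. It is unique and vanishes where $y$ does, and $Q(y(t))$ is the regularized leader. The objective is jointly upper semicontinuous, and for the fixed choice $p=Q(y)$ it is continuous at $y$. So if $y^i\to y$, every limit point of $Q(y^i)$ is a maximizer at $y$. Hence $Q$ is continuous.
\end{proof}

\section{A computational lower bound for games with three best responses}

We reduce from the independent set problem. Let $\IS(H)$ be the size of a largest independent set of a graph $H$.

\begin{theorem}[\cite{Hastad,Zuckerman}]\label{thm:is}
For every $\nu\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with $\IS(H)\ge N^{1-\nu}$ from those with $\IS(H)\le N^{\nu}$.
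\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. Consider games with $A\in\{0,1\}^{n\times m}$, $n\le m$, margin at least $m^{-8}$, and $|\BR(x)|\le3$ for every $x\in\Delta(\mathcal A)$. It is NP-hard to distinguish the following two cases, each understood for all $T,\gamma$ with $\gamma+2/T\le m^{-8}$ and all $\gamma$-mean-based learners:
\begin{itemize}
\item some plan earns at least $(1-\epsilon)T$;
\item no strategy earns more than $T/m^{1-\epsilon}$.
\end{itemize}
This holds even if the learner's actions are points in the plane and every row of $B$ is the restriction of a concave function.
\end{theorem}

\begin{proof}[Proof sketch]
We start from Example~\ref{ex:news}, where each stock level pays at most about $cT$, so a large reward requires visiting many levels. Every second level represents a vertex and receives a \emph{marked} copy, and only marked copies pay. The learner prefers the marked copy only if the optimizer has played that vertex often and its neighbors almost never. The levels that pay therefore form an independent set. Strict concavity confines ties to two consecutive levels, of which only one has a marked copy.
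\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Label the vertices of $H$ by $2,4,\dots,2N$, and let $n=2N+1$. The learner has a \emph{plain} action $s$ for each level $s\in[n]$ and a \emph{marked} action $s^+$ for each vertex $s$. Thus $m=3N+1$. For a parameter $c\in[1/N,1/20]$, set
\[
\kappa=\frac{c^2}{n},\qquad c_s=c+s\kappa\in[c,c+c^2],\qquad\mu=\frac\kappa4,\qquad\theta=\frac{c^2}{10},\qquad\rho=\frac{\mu\theta c^2}{8}=\frac{c^6}{320n}.
\]
Write $X_{>s}=\sum_{i>s}X_i$, and let $X_{\sim s}$ be the mass of $X$ on the neighbors of $s$ in $H$. Define the linear function $f_s(X)=\theta(X_s-c|X|/4)-X_{\sim s}$, and let
\[
B_{i,s}=\min(i,s)-\sum_{l=1}^{s-1}c_l,\qquad B_{i,s^+}=B_{i,s}+\mu f_s(e_i),\qquad A_{i,s}=0,\qquad A_{i,s^+}=\one_{i>s}.
\]
Then
\begin{equation}\label{eq:diff}
(B_{s+1}-B_s)\cdot X=X_{>s}-c_s|X|,\qquad(B_{s^+}-B_s)\cdot X=\mu f_s(X)\le\mu\theta|X| .
\end{equation}
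The learner's actual matrix is $B/(2n)$, whose entries lie in $[-1,1]$, but we compute gaps and leads with $B$. Since $m^8\ge729N^6n^2$, we have $\rho/(2n)\ge m^{-8}$. So the hypothesis on $T$ and $\gamma$ gives
\begin{equation}\label{eq:slack}
2n(\gamma T+2)\le\rho T .
\end{equation}

\emph{Ties and concavity.} For $x\in\Delta(\mathcal A)$, the sequence $s\mapsto B_s\cdot x$ has second differences at most $-\kappa$. So all levels except two consecutive ones are at least $\kappa/2$ below its maximum. Marking adds at most $\mu\theta<\kappa/2$, and only one of those two levels is even. Hence $|\BR(x)|\le3$. Now place $s$ at $(s,0)$ and $s^+$ at $(s,1)$. Each row of $B$ is concave along the lower line. Along the upper line its second differences are at most $-4\kappa+8\mu<0$, because $|f_s(e_i)|\le2$. Both lines support the convex hull of the points, so the upper concave envelope of the row agrees with the row.

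\emph{Margin.} At $e_s$, the action $s$ (for odd $s$) or $s^+$ (for even $s$) has lead at least $\mu\theta/2$. For even $s$, put probability $c_s-\kappa/2$ on $s+1$ and the rest on $s-1$. By \eqref{eq:diff}, the plain action $s$ then has lead at least $\mu\theta c/4$. All these leads exceed $\rho$, so the margin of $B/(2n)$ is at least $m^{-8}$.

\emph{A large independent set gives a large reward.} Let $s_1<\dots<s_k$ be independent, and let $s_{k+1}=n$. Put $\beta=c+2c^2$ and $t_a=(1-\beta)^{k-a}T$ for $0\le a\le k$. The plan plays $s_1$ on $[0,t_0]$, and $s_{a+1}$ on $[t_{a-1},t_a]$ for $1\le a\le k$. Fix $a$, let $s=s_a$, and consider a time $t\ge cT$ with $0\le t-t_{a-1}\le(c-c^2)t_{a-1}$. At this time
\[
X_s\ge\beta t_{a-1}\ge ct/2,\qquad X_{>s}=t-t_{a-1}\le(c-c^2)t,\qquad X_{>s-1}\ge\beta t,\qquad X_{\sim s}=0 .
\]
By \eqref{eq:diff} and concavity, $s$ beats every other plain action by at least $c^2t$, and their marked copies by at least $(c^2-\mu\theta)t>0$. Also, $s^+$ beats $s$ by at least $\mu\theta ct/4\ge2\rho T$. By \eqref{eq:follow} and \eqref{eq:slack}, the optimizer earns at rate at least $1-m\gamma\ge1-c$ at such times. The restriction on $t-t_{a-1}$ keeps a fraction $(c-c^2)(1-\beta)/\beta\ge1-5c$ of each interval, and $t_0\le e^{-ck}T$. The total reward is therefore at least $(1-e^{-ck}-7c)T$.

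\emph{A large reward requires a large independent set.} Fix any strategy. Call a vertex $s$ \emph{live} at time $t$ if $t\ge cT$ and $\gap_{s^+}(X(t))\le\rho T$. If $s$ is live, comparing $s^+$ with $s$ gives
\[
\theta X_s-X_{\sim s}\ \ge\ \theta ct/4-\rho T/\mu\ \ge\ \theta c^2T/8 .
\]
Hence $X_s\ge c^2T/8$ and $X_{\sim s}\le\theta T=c^2T/10$. Since $X_s$ never decreases, no neighbor of $s$ is live at this or any later time. So the vertices that are ever live form an independent set.

Comparing $s^+$ with $s+1$ at a live time gives $X_{>s}\le(c_s+\mu\theta+\rho)T\le2cT$. Only actions above $s$ earn against $s^+$, so the reward from $s^+$ over all its live times is at most $2cT+1\le3cT$. The times before $cT$ contribute at most $2cT$. After that, vertices that are not live contribute at most $N\gamma T\le cT$. The total is at most $3c(\IS(H)+1)T$.

\emph{Choice of parameters.} Apply Theorem~\ref{thm:is} with $\nu=\epsilon/4$, and take $c=1/\lceil N^{1-2\nu}\rceil$. If $\IS(H)\ge N^{1-\nu}$, we can take $ck\ge N^\nu/2$, and the average reward tends to $1$ as $N$ grows. If $\IS(H)\le N^\nu$, the average reward is at most $6N^{3\nu-1}$, which is below $m^{\epsilon-1}$ for large $N$.
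\end{proof}

Against MWU with $\eta=T^{-1/2}$, a polynomial horizon satisfies the hypothesis, and the reward of a given strategy can be estimated by simulation. So finding an approximately optimal strategy is NP-hard as well.

\section{Conclusion and future directions}

We answered Question~\ref{q:main} in terms of the number of learner actions that can tie at a fully mixed strategy. With two, a single sweep is asymptotically optimal whatever the optimizer's utility, and linear programming finds it. With three, even a coarse approximation is NP-hard.

Several questions remain. The horizon in Theorem~\ref{thm:poly} is exponential in $1/\epsilon$, and we do not know whether this is necessary. We excluded weakly dominated actions, whose weight at a tie depends on the learning algorithm. Finally, the lower bound ties the learner's extra bit to its stock level. It leaves open the case of two independent one-dimensional learners whose walls cross. Each of them obeys its own conservation laws, but a sweep for one need not be a sweep for the other.

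\end{document}
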